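# Sup-norm depth lower bounds for Krylov-type Fredholm Neural Networks in three and more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Potential Fredholm Neural Network (PFNN) of Georgiou, Siettos and Yannacopoulos solves a Dirichlet problem by unrolling a fixed-point iteration for the double layer equation. If the boundary operator has sup-norm at most $1-\delta$, depth $O(\delta^{-1}\log(1/\epsilon))$ gives accuracy $\epsilon$. The operator has real spectrum, which suggests that Chebyshev or Krylov layers would reduce $\delta^{-1}$ to $\delta^{-1/2}$. We show that in dimension $d\ge3$ they do not, in the sup-norm and in the worst case over smooth domains. We allow all skip connections and all scalar coefficients, even ones that depend on the solution, and we evaluate integrals exactly.

For the modified Helmholtz equation with constant boundary data, we construct a smooth star-shaped domain for each small $\delta$ and each depth. These domains show that the original depth is optimal up to a constant for $d\ge4$, and up to a factor $\exp(C\sqrt{\log(1/\delta)})$ for $d=3$. A second family, in every $d\ge3$, has a uniform spectral gap and yet requires, for suitable data, depth proportional to the sup-norm of the inverse operator. We also obtain the first lower bound for the Poisson equation, with oscillating data and without non-expansiveness.

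## 1 Introduction

A growing part of scientific machine learning designs networks whose layers carry out the steps of a classical iteration. Fredholm Neural Networks [2] do this for the Krasnosel'skii–Mann iteration. The PFNN [1] applies them to the boundary integral equation (BIE) of an elliptic PDE and uses the result as the forward map in inverse source problems. Other architectures learn Krylov methods [3]. The choice of iteration can matter greatly. For positive definite systems in the Euclidean norm, it is shown in [4] that conjugate-gradient-type layers replace the condition number in the depth bound by its square root.

The error analysis of the PFNN [1, Propositions 3.5 and 3.6] is set in the sup-norm, under one of two hypotheses on the boundary operator $\mathcal T$:

- **(H1)** contraction: $\|\mathcal T\|\le1-\delta$;
- **(H2)** non-expansiveness and metric subregularity: $\|\mathcal T\|\le1$ and $\|(I-\mathcal T)^{-1}\|\le\mu$.

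The bounds stated there use on the order of $\delta^{-1}$, respectively $\mu^2$, layers per digit of accuracy. Since $\mathcal T$ is symmetrizable [5], one expects that a better iteration would need only $\delta^{-1/2}$ or $\mu^{1/2}$.

Known lower bounds do not decide this. Picard iteration is optimal for abstract contractions, and Halpern iteration for abstract non-expansive maps [6, 7]. The hard instances, however, are shift-like maps, far from symmetric. In [8], a sup-norm lower bound for general Markov decision processes appears together with asymptotic square-root acceleration for reversible chains. In potential theory, Mellin analysis of the double layer operator on cones goes back to [9], and invertibility on continuous functions is studied in [10]. The closest result we know is that of Helsing and Perfekt [11]: at a conical point in $\mathbb R^3$, the essential spectrum is real in the energy space but consists of complex curves in $L^2$. These works do not give iteration counts in terms of $\delta$ or $\mu$.

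Here we prove lower bounds for the double layer operators of smooth domains in a fixed dimension. They concern the sup-norm error of any network whose density lies in the Krylov space of the BIE.

- For $\Delta u=u$ with boundary value $1$, every small $\delta$ and every depth $M$, there is a star-shaped domain satisfying (H1) on which the error is at least $\frac1{400}e^{-\Lambda\delta M}$. The factor $\Lambda$ is a constant for $d\ge4$ and is $\exp(C\sqrt{\log(1/\delta)})$ for $d=3$ (Theorem 3.4). For $d\ge4$, this determines the order of the worst-case depth under both hypotheses.
- For the same PDE under (H2), the worst-case depth for a fixed accuracy below $1/2$ has order exactly $\mu$ in every $d\ge3$. The hard domains have spectral radius bounded away from $1$ (Theorem 3.7).
- For $\Delta u=0$, the first bound holds with oscillating data, on domains whose sup-norm condition number is $O(1/\delta)$ (Theorem 3.8).

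That convergence can be governed by a symbol rather than by a real spectrum is familiar from Toeplitz matrices [12]. The use of Green's functions to bound polynomial iterations is also classical [13]. What is new is the geometry. A thin conical pit makes $\mathcal T$ act like a random walk in $\log|x|$ whose drift is much larger than its loss of mass. Pits of many different angles then force the residual polynomial to be small on a region that looks almost like a half-plane near the point $1$.

Section 2 fixes the class of networks and recalls the potential theory we need. Section 3 contains the constructions and the lower bounds. Section 4 transfers them to networks of large finite width, and Section 5 discusses their scope.

## 2 Mathematical Preliminaries

Throughout, $d\ge3$, and $\Omega\subset\mathbb R^d$ is a bounded domain with connected $C^\infty$ boundary. We write $\|\cdot\|$ for the sup-norm and the induced operator norm, $\omega_d$ for the area of $S^{d-1}$, and $x=(x',x_d)$. The positive constants $c,C$ depend only on $d$ and may change from line to line. Terms $o(1)$ refer to an auxiliary index $n\to\infty$, with all other parameters fixed.

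### 2.1 Fredholm Neural Networks

For the equation $\beta=g+\mathcal T\beta$, the hidden layers in [1, 2] compute
$$\beta_0=0,\qquad \beta_m=(1-\kappa)\beta_{m-1}+\kappa(g+\mathcal T\beta_{m-1}).$$
We take $0<\kappa\le1$ and call this the original network. We compare it with the following class.

**Definition 2.1 (Krylov-type network).** A Krylov-type network of depth $M$ has layers $\beta_1,\dots,\beta_M$, where $\beta_m$ is a real linear combination of $g$ and of the functions $\beta_l$ and $\mathcal T\beta_l$ with $l<m$. The coefficients may depend in any way on $\Omega$ and $g$.

This includes variable relaxation, Chebyshev and Halpern iteration, Anderson acceleration and GMRES, started from zero. Let $\Pi_M$ be the set of real polynomials of degree at most $M$ with $p(1)=1$. The residuals $g-(I-\mathcal T)\beta_M$ of these networks are exactly the functions $p(\mathcal T)g$ with $p\in\Pi_M$. The original network has $p(z)=(1-\kappa+\kappa z)^M$. We write $|p|_1$ for the sum of the absolute values of the coefficients of $p$.

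### 2.2 Potential Theory

Consider $\Delta u-\lambda u=0$ in $\Omega$, with $u=f$ on $\partial\Omega$. By scaling, we take $\lambda=1$ (the Helmholtz PDE, in the terminology of [1]) or $\lambda=0$ (the Poisson PDE). A source term only changes $f$ by the trace of a volume potential, so we omit it.

The solution is the double layer potential of the density $\beta$ that solves
$$\beta=2f+\mathcal T\beta,\qquad \mathcal T\beta(x)=\int_{\partial\Omega}K(x,y)\beta(y)\,d\sigma_y.$$
With $n_y$ the outward normal, the kernel is $K(x,y)=K^0(x,y)\rho(\sqrt\lambda\,|x-y|)$, where
$$K^0(x,y)=\frac2{\omega_d}\frac{(x-y)\cdot n_y}{|x-y|^d},\qquad \rho(r)=\frac1{\Gamma(d/2)}\int_0^\infty t^{d/2-1}e^{-t-r^2/(4t)}\,dt.$$
The function $\rho$ is a normalized form of the Bessel expression $r^{d/2}K_{d/2}(r)$. It is decreasing, and
$$c\min(r^2,1)\le1-\rho(r)\le\min(r^2,1),\qquad \rho(r)\le Ce^{-r/2}.\tag{1}$$

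Classically, $\mathcal T$ is compact on $C(\partial\Omega)$ and its spectrum lies in $[-1,1)$. See [5, 14] for $\lambda=0$; the symmetrization by the single layer operator is the same for $\lambda=1$.

The network output $\hat u$ is the double layer potential of $\beta_M$. With exact integrals, the output layer of [1] is a rewriting of this potential. The jump relation gives $f-\hat u=p(\mathcal T)f$ on $\partial\Omega$. By the maximum principle, the least value of $\sup_\Omega|u-\hat u|$ at depth $M$ is therefore
$$\mathcal E_M(\Omega,f)=\min_{p\in\Pi_M}\|p(\mathcal T)f\|.$$

**Proposition 2.2 (Known upper bounds).** Under (H1), the original network has error at most $(1-\kappa\delta)^M\|f\|$. Under (H2), $\mathcal E_M(\Omega,f)\le2^{-\lfloor M/(4\mu)\rfloor}\|f\|$.

*Proof.* The first claim is immediate. For the second, let $k=\lceil4\mu\rceil$ and $p(z)=(1+z+\dots+z^{k-1})/k$. Then $p(\mathcal T)=k^{-1}(I-\mathcal T^k)(I-\mathcal T)^{-1}$ has norm at most $1/2$, and we take powers of $p$. This is the restarted Halpern iteration; compare [6]. ∎

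We use three elementary facts about the kernel on a piece of hypersurface $S$. Below, $\mathbb E$ is the expectation over a uniform direction $\theta\in S^{d-1}$.

- **(F1)** By the solid angle formula, $\int_S|K^0(x,y)|F(y)\,d\sigma_y=\mathbb E\sum F(y)$. The sum runs over the points $y\ne x$ of $S$ on the line $x+\mathbb R\theta$.
- **(F2)** If $\lambda=1$, $S$ is smooth and compact, and $x$ lies on the dilate $nS$, then $\int_{nS}|K|\,d\sigma\le C_S/n$. This follows from (1) and $|(x-y)\cdot n_y|\le C_S|x-y|^2/n$.
- **(F3)** If $\lambda=1$, the part of $nS$ at distance at least $rn$ from $x$ contributes at most $C\sigma(S)r^{1-d}e^{-rn/2}$ to $\int|K|\,d\sigma$.

## 3 Methodology: Construction of the Hard Domains

### 3.1 The double layer operator on a thin cone

For $0<\alpha\le\pi/2$, let $\Gamma_\alpha$ be the solid cone of half-angle $\alpha$ about the positive $x_d$-axis. We regard it as a pit, so the domain is its complement. Parametrize the boundary by
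$$y_\alpha(t,\zeta)=e^t(\zeta\sin\alpha,\cos\alpha),\qquad t\in\mathbb R,\ \zeta\in S^{d-2}.$$
The normal is $N_\alpha(\zeta)=(-\zeta\cos\alpha,\sin\alpha)$. For $x=y_\alpha(t,\zeta_0)$ and $y=y_\alpha(t+Z,\zeta)$, we have $|x-y|=e^tD$, where
$$D^2=(e^Z-1)^2+e^Z\sin^2\alpha\,|\zeta-\zeta_0|^2.$$
Also $(x-y)\cdot n_y=\frac12e^t\sin\alpha\cos\alpha\,|\zeta-\zeta_0|^2$ and $d\sigma_y=|y|^{d-1}\sin^{d-2}\alpha\,dZ\,d\zeta$. With $\gamma=(d-2)/2$, it follows that $K^0(x,y)\,d\sigma_y$ is the positive measure
$$d\pi_\alpha=\frac{\sin^{d-1}\alpha\cos\alpha}{\omega_d}\,\frac{|\zeta-\zeta_0|^2\,e^{\gamma Z}\,dZ\,d\zeta}{\big(4\sinh^2(Z/2)+\sin^2\alpha\,|\zeta-\zeta_0|^2\big)^{d/2}}.\tag{2}$$
Its marginal in $Z$ has the form $e^{\gamma Z}k(Z)\,dZ$ with $k$ even.

Almost every line through $x$ meets $\partial\Gamma_\alpha$ exactly once more, unless its direction lies in $\pm\Gamma_\alpha$, in which case it does not meet it again. By (F1), $\pi_\alpha$ has mass $1-\ell_\alpha$, where
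$$\ell_\alpha=\frac{2\omega_{d-1}}{\omega_d}\int_0^\alpha\sin^{d-2}\phi\,d\phi\le C\alpha^{d-1}.\tag{3}$$

On functions of $t$ alone, the operators for $\lambda=0$ and $\lambda=1$ are
$$P^0_\alpha F(t)=\int F(t+Z)\,d\pi_\alpha,\qquad P_\alpha F(t)=\int\rho(e^tD)F(t+Z)\,d\pi_\alpha.$$
Define the symbol and the drift by
$$m_\alpha(s)=\int e^{sZ}d\pi_\alpha,\qquad b_\alpha=m_\alpha'(0).$$
The symbol is analytic for $1-d<\operatorname{Re}s<1$. Since $k$ is even, $m_\alpha(s)=m_\alpha(2-d-s)$. We drop the subscript $\alpha$ when it is fixed.

**Lemma 3.1.** Let $0<\alpha\le1/2$ and $\eta=\int_{|Z|\le1}Z^2d\pi$. Then $c\eta\le b\le C\eta$ and
$$\int(Z^2+\alpha^2)e^{3|Z|/4}\,d\pi\le Cb.\tag{4}$$
Moreover $b\ge c\alpha^2$, and $b\ge c\alpha^2\log(1/\alpha)$ if $d=3$.

*Proof.* By (2), $k(Z)\ge c\alpha^{d-1}|Z|^{-d}$ for $\alpha\le|Z|\le1$. Integration gives the two stated lower bounds with $\eta$ in place of $b$. For $|Z|\ge1$, we have $e^{\gamma Z}k(Z)\le C\alpha^{d-1}e^{-|Z|}$. Hence the integral in (4) is at most $C(\eta+\alpha^2)\le C\eta$. Finally,
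$$b=\int Z\sinh(\gamma Z)k(Z)\,dZ,\qquad \eta=\int_{-1}^1Z^2\cosh(\gamma Z)k(Z)\,dZ.$$
Since $\gamma>0$, these give $c\eta\le b\le\gamma\int Z^2d\pi\le C\eta$. ∎

Thus $b_\alpha/\ell_\alpha\to\infty$ as $\alpha\to0$. This is where $d\ge3$ is essential, since the drift vanishes in the plane. We next show that constant data control a polynomial on a whole complex disc.

**Proposition 3.2.** There is $C_0=C_0(d)$ such that the following holds for $0<\alpha\le1/2$. Let $w$ lie in the possibly empty disc
$$\mathbb D_\alpha=\{w\in\mathbb C:\ \operatorname{Re}w\ge2\ell_\alpha+C_0|w|^2/b_\alpha\}.$$
Then $1-w=m_\alpha(s)$ for some $s$ with $-1/4\le\operatorname{Re}s<0$, and every polynomial $p$ satisfies
$$|p(1-w)|\le16\,\frac{|w|}{\operatorname{Re}w}\,\|p(P_\alpha)1\|.$$

*Proof.* Put $z=1-w$, and note that $|w|\le b/C_0$. We construct a functional $L$ with $L(PF)=zLF$ for which $L1$ is large. The other constants in the proof do not depend on $C_0$, which we take sufficiently large.

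*Step 1. Solving $m(s)=z$.* By (4), for $|s|\le1/4$,
$$m(s)=1-\ell+bs+r(s),\qquad |r(s)|\le C_1b|s|^2,\qquad |m'(s)|\le Cb.\tag{5}$$
Since $|w-\ell|\le|w|$, the map $s\mapsto-(w-\ell+r(s))/b$ sends the disc $|s|\le2|w|/b$ into itself. By Brouwer's theorem it has a fixed point $s$, and $m(s)=z$. If $C_0\ge8C_1$, then
$$-b\operatorname{Re}s\ge\operatorname{Re}w-\ell-4C_1|w|^2/b\ge\tfrac12\operatorname{Re}w.$$
Consequently
$$\operatorname{Re}s<0,\qquad |s|\le\frac2{C_0},\qquad \frac{|s|}{|\operatorname{Re}s|}\le\frac{4|w|}{\operatorname{Re}w}.\tag{6}$$

*Step 2. A norm in which $P$ contracts at rate $b$.* By (5), there is $a=a(d)\in(0,1/4]$ with $m(-a)\le1-ab/2$. Put $V(t)=1+e^{-at}$ and $\|F\|_V=\sup|F|/V$.

For $|Z|\le1$ we have $D\ge|Z|/2$. Hence (1) and Lemma 3.1 give $P1(t)\le1-cb$ for $t\ge0$. For $t<0$, we use $P1\le1$ and $e^{-at}\ge V(t)/2$. In both cases,
$$PV(t)\le P1(t)+m(-a)e^{-at}\le(1-c_1b)V(t)\tag{7}$$
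with $c_1=c_1(d)>0$.

*Step 3. An approximate eigenfunctional.* Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ for $t\le-1$ and $0$ for $t\ge0$. For bounded $F$, set
$$L_0F=\int\chi(t)e^{-st}F(t)\,dt,\qquad \mathcal RF=L_0(PF)-zL_0F.$$
We claim that
$$|\mathcal RF|\le Cb\|F\|_V.\tag{8}$$

First we compare $P$ with $P^0$. For $t\le0$, (1) gives
$$1-\rho(e^tD)\le e^{t/2}\min(D^2,D^{1/2})\le Ce^{t/2}(Z^2+\alpha^2)e^{|Z|/2}.$$
For such $t$, also $V(t+Z)\le2e^{-t/4}e^{|Z|/4}$ and $|e^{-st}|\le1$. By (4), $|L_0((P-P^0)F)|\le Cb\|F\|_V$.

Next, a change of variable gives
$$L_0(P^0F)-zL_0F=\iint F(t)e^{-s(t-Z)}\big(\chi(t-Z)-\chi(t)\big)\,d\pi\,dt.$$
Insert the expansion
$$\chi(t-Z)-\chi(t)=-Z\chi'(t)+Z^2\int_0^1(1-v)\chi''(t-vZ)\,dv.$$
The first term contributes $-m'(s)\int Fe^{-st}\chi'\,dt$, whose modulus is at most $Cb\|F\|_V$ by (5). In the second, $\chi''(t-vZ)$ is supported in a $t$-interval of length one, on which $|t|$ and $|t-Z|$ are at most $|Z|+1$. There $V(t)|e^{-s(t-Z)}|\le Ce^{|Z|/2}$, so (4) applies again. This proves (8).

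*Step 4. The exact eigenfunctional.* For large $C_0$, we have $|z|\ge1-c_1b/2$. By (7) and (8), the limit
$$LF=\lim_{k\to\infty}z^{-k}L_0(P^kF)=L_0F+\sum_{k\ge0}z^{-k-1}\mathcal R(P^kF)$$
exists, and
$$|LF-L_0F|\le\frac{Cb\|F\|_V}{|z|-1+c_1b}\le C\|F\|.$$
Clearly $L(PF)=zLF$. We also have $|L_01+1/s|\le1$ and $|L_0F|\le\|F\|/|\operatorname{Re}s|$. Since $|s|\le2/C_0$ is small,
$$|L1|\ge\frac1{2|s|},\qquad |LF|\le\frac{2\|F\|}{|\operatorname{Re}s|}.$$
Apply these bounds to the identity $L(p(P)1)=p(z)L1$, and use (6). ∎

### 3.2 Combining cones of different angles

Let $\delta>0$ be small. Define $\alpha_0$ by $\ell_{\alpha_0}=2\delta$, and let $\alpha_j=2^j\alpha_0$ for $0\le j\le J$, where $J$ is the last index with $\alpha_J\le1/2$. Put
$$\epsilon_M=\frac1{400}e^{-\Lambda\delta M},\qquad \Lambda=\begin{cases}C_*,&d\ge4,\\ \exp\big(C_*\sqrt{\log(1/\delta)}\big),&d=3.\end{cases}\tag{9}$$

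**Lemma 3.3.** There are $C_*$ and $\delta_0>0$, depending only on $d$, with the following property for $\delta\le\delta_0$. If a polynomial $p$ of degree at most $M$ satisfies
$$|p(1-w)|\le16\,\frac{|w|}{\operatorname{Re}w}\,\epsilon_M|p(1)|\qquad\text{for all }w\in\bigcup_{j=0}^J\mathbb D_{\alpha_j},\tag{10}$$
then $p=0$.

*Proof.* *Step 1. A region covered by the discs.* For small $r>0$, define
$$\vartheta(r)=r^{1/5},\quad \alpha_*=r^{2/5}\qquad(d\ge4),$$
$$\vartheta(r)=(\log(1/r))^{-1/2},\quad \alpha_*=(r\vartheta(r))^{1/2}\qquad(d=3).$$
Let $\alpha$ be the smallest $\alpha_j\ge\alpha_*$. Then either $\alpha=\alpha_0$ or $\alpha\le2\alpha_*$. By (3) and Lemma 3.1,
$$\ell_\alpha\le2\delta+Cr\vartheta(r),\qquad b_\alpha\ge cr/\vartheta(r).$$
So there is $C_2=C_2(d)$ such that $w\in\mathbb D_\alpha$ whenever $|w|=r$ and $\operatorname{Re}w\ge4\delta+C_2r\vartheta(r)$.

Fix $r_0=r_0(d)$ so small that this holds for $r\le r_0$ and that $C_2\vartheta(r_0)\le1/4$. Assume $48\delta\le r_0$. The discs then cover the closed Jordan region
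$$E=\{re^{i\phi}:\ 16\delta\le r\le r_0,\ \cos\phi\ge h(r)\},\qquad h(r)=\frac{4\delta}r+C_2\vartheta(r)\le\frac12.$$

*Step 2. Its Green's function.* Let $G$ be the Green's function of the complement of $E$, with pole at infinity. Since $E$ contains $[r_0/2,r_0]$, we have $G\le C$ for $|w|\le r_0$.

We use Tsuji's inequality [15, Theorem III.67] in the following form. Let a domain $U\subset\{|w|<r_0\}$ contain the disc $|w|<r_1$, and let it meet each circle $|w|=r\in[r_1,r_0)$ in an arc of angle $\Theta(r)<2\pi$. Then the harmonic measure at $0$ of $\partial U\cap\{|w|=r_0\}$ is at most an absolute constant times
$$\exp\Big(-\pi\int_{r_1}^{r_0/2}\frac{dr}{r\Theta(r)}\Big).$$

For $U=\{|w|<r_0\}\setminus E$, we have $\Theta=\pi+2\arcsin h\le\pi(1+h)$, so $\pi/\Theta\ge1-h$. The maximum principle gives
$$G(0)\le C\delta\exp\Big(\int_{16\delta}^{r_0}\frac{h(r)}r\,dr\Big).$$
The integral is bounded if $d\ge4$. If $d=3$, it is at most $\frac14+2C_2\sqrt{\log(1/\delta)}$. Hence $G(0)\le\Lambda\delta$ for a suitable $C_*$.

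*Step 3. Extrapolation to $w=0$.* The region $E$ contains the disc $|w-32\delta|\le16\delta$. Therefore $|w|\le3|w-32\delta|$ on $\partial E$, where also $\operatorname{Re}w\ge4\delta$. By (10), the function $F(w)=p(1-w)/(w-32\delta)$ satisfies $|F|\le12\epsilon_M|p(1)|/\delta$ on $\partial E$.

Outside $E$, the function $\log|F|-MG$ is subharmonic and bounded above. The maximum principle at $w=0$ yields
$$|p(1)|\le384\,\epsilon_M|p(1)|\,e^{MG(0)}\le\tfrac{384}{400}|p(1)|.$$
Thus $p(1)=0$. By (10), $p(1-w)$ then vanishes on $E$, so $p=0$. ∎

### 3.3 The Helmholtz PDE: the contractive case

We can now prove the main result.

**Theorem 3.4.** Let $d\ge3$, $\lambda=1$, $0<\delta\le\delta_0(d)$ and $M\ge1$. There is a smooth bounded star-shaped domain $\Omega\subset\mathbb R^d$, depending on $\delta$ and $M$, such that
$$\|\mathcal T\|\le1-\delta\qquad\text{and}\qquad \mathcal E_M(\Omega,1)\ge\frac1{400}e^{-\Lambda\delta M},$$
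with $\Lambda$ as in (9).

*Proof.* *Step 1. The domains.* Choose distinct unit vectors $v_0,\dots,v_J$. Let $\Omega_*$ be a star-shaped domain whose radial function is positive, is smooth away from the $v_j$, and equals
$$\frac{\sin\alpha_j}{\sin(\alpha_j-\angle(\theta,v_j))}$$
for $\theta$ near $v_j$. For some $r>0$ the balls $B(v_j,4r)$ are disjoint, and in the $j$-th ball $\Omega_*$ is the complement of a cone with vertex $v_j$, axis $v_j$ and half-angle $\alpha_j$.

Dilate $\Omega_*$ by a large integer $n$, and round the vertices as follows. Fix a smooth even convex function $\varphi$ with $\varphi(t)=|t|$ for $|t|\ge1$. In coordinates centred at $nv_j$ with last axis $v_j$, replace $\Gamma_{\alpha_j}$ by the convex set
$$\Gamma_{j,n}=\{x:\ x_d\ge n^{-1}\varphi(n|x'|)\cot\alpha_j\}.$$
This changes the boundary only within distance $1/(n\sin\alpha_j)$ of the vertex. For large $n$, the new part is transversal to the rays from the centre of dilation. The resulting domain $\Omega_n$ is therefore smooth and star-shaped. Let $\mathcal T_n$ be its operator.

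*Step 2. The norm.* We have $\|\mathcal T_n\|=\sup_x\int|K(x,y)|\,d\sigma_y$. By (F3), the points with $|y-x|\ge rn$ contribute $o(1)$.

If $x$ is at distance at least $2rn$ from every vertex, the remaining points contribute $o(1)$ by (F2). Otherwise they all lie on one surface $\partial\Gamma_{j,n}$. The convex set $\Gamma_{j,n}$ contains $x+\Gamma_{\alpha_j}$, so by (F1) they contribute at most $1-\ell_{\alpha_j}\le1-2\delta$. Hence $\|\mathcal T_n\|\le1-\delta$ for large $n$.

*Step 3. Convergence near a vertex.* Fix $j$, and use the coordinates of Step 1. Every $x=y_{\alpha_j}(t,\zeta)$ lies on $\partial\Omega_n$ for large $n$. We claim that
$$(\mathcal T_n^k1)(x)\to(P_{\alpha_j}^k1)(t)\qquad\text{for each }k\ge0.\tag{11}$$
The boundary coincides with the cone for $1/(n\sin\alpha_j)<|y|<3rn$. The rest of it has $|K(x,\cdot)|$-mass $o(1)$: the rounded tip has vanishing area and stays away from $x$, and (F3) handles the far part. Since $|\mathcal T_n^k1|\le1$, (11) follows by induction and dominated convergence.

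*Step 4. Conclusion.* Suppose that for infinitely many $n$ there is $p_n\in\Pi_M$ with $\|p_n(\mathcal T_n)1\|\le\epsilon_M$. Along a subsequence, $p_n/|p_n|_1$ converges to a polynomial $p\ne0$, and $1/|p_n|_1\to p(1)$. By (11),
$$\|p(P_{\alpha_j})1\|\le\epsilon_M\,p(1)\qquad(0\le j\le J).$$
Proposition 3.2 now gives (10), and Lemma 3.3 gives $p=0$. This contradiction shows that $\Omega_n$ has the required properties for all large $n$. ∎

**Corollary 3.5 (Worst-case depth).** Let $\lambda=1$, $\delta\le\delta_0$ and $0<\epsilon\le10^{-3}$. Let $M_*$ be the least depth such that $\mathcal E_{M_*}(\Omega,f)\le\epsilon\|f\|$ for all $f$ and all smooth domains satisfying (H1). Then
$$\frac{c}{\Lambda\delta}\log\frac1\epsilon\le M_*\le\frac C\delta\log\frac1\epsilon.$$
The same bounds hold for (H2) with $\mu=1/\delta$.

*Proof.* Combine Theorem 3.4 with Proposition 2.2, noting that (H1) implies (H2) with $\mu=1/\delta$. ∎

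**Remark 3.6.** The domain must depend on $M$. On a fixed smooth domain satisfying (H1), Chebyshev polynomials and the Cauchy integral formula give $\mathcal E_M\le C_\Omega e^{-\sqrt\delta M}\|f\|$. Theorem 3.4 shows that, for small $\delta$, the constant $C_\Omega$ cannot be bounded in terms of $\delta$ and $d$.

### 3.4 The Helmholtz PDE: the non-expansive case

For $d=3$, Corollary 3.5 loses the factor $\Lambda$. Under (H2) and at fixed accuracy, a different geometry removes this loss. We use two pits that nearly touch and form the sheets of a hyperboloid. Since a line meets this quadric at most twice, the operator remains non-expansive.

**Theorem 3.7.** Let $d\ge3$ and $\lambda=1$. For all sufficiently small $h>0$ there is a smooth bounded star-shaped domain $\Omega_h$ such that:

1. $\|\mathcal T\|<1$, the spectral radius of $\mathcal T$ is at most $1-c$, and $\|(I-\mathcal T)^{-1}\|\le C\log(1/h)$;
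2. some smooth $f$ with $\|f\|\le1$ has $\mathcal E_M(\Omega_h,f)\ge1/2$ for all $M\le c\log(1/h)$.

With Proposition 2.2, it follows that for fixed $0<\epsilon<1/2$ the worst-case depth under (H2) has order $\mu$ as $\mu\to\infty$.

*Proof.* *Step 1. The hyperboloid.* Write $[x,y]=x_dy_d-x'\cdot y'$ and $H=\{x:[x,x]=h^2\}$. For $x\in H$ and almost every $\theta$, the line $x+\mathbb R\theta$ meets $H$ in exactly one other point, the Lorentz reflection
$$R_\theta x=x-2\frac{[x,\theta]}{[\theta,\theta]}\,\theta.$$
For the region between the sheets, $(x-y)\cdot n_y=([x,y]-h^2)/|y|$ has the sign of $x_dy_d$. So (F1) gives
$$\int_HK(x,y)\operatorname{sgn}(y_d)F(y)\,d\sigma_y=\operatorname{sgn}(x_d)\,\mathbb E\big[\rho(|R_\theta x-x|)F(R_\theta x)\big].\tag{12}$$
The matrix $R_\theta$ is an involution of norm at most $1+2/|[\theta,\theta]|$. This bound has finite moments of every order below $1$.

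We use the spherical functions of hyperbolic space [16],
$$V_s(x)=\operatorname{avg}_{\zeta\in S^{d-2}}\big|[x,(\zeta,1)]\big|^s.$$
The reflection preserves the null cone, so $R_\theta(\zeta,1)=\pm X(\tilde\zeta,1)$ with $X>0$. For independent uniform $\theta$ and $\zeta$, rotational symmetry makes $\tilde\zeta$ uniform and independent of $X$. Since $[R_\theta x,y]=[x,R_\theta y]$,
$$\mathbb E\,V_s(R_\theta x)=\nu(s)V_s(x),\qquad \nu(s)=\mathbb E X^s.\tag{13}$$
The function $\nu$ is analytic for $|\operatorname{Re}s|<1$.

On $H$ we have $V_{2-d}=h^{2-d}$, because the hyperbolic Poisson kernel has mean one. Put $V=h^{1/2}V_{-1/2}$. The bound $|[x,(\zeta,1)]|\le2|x|$ and Jensen's inequality give
$$(h/(2|x|))^{1/2}\le V(x)\le1,$$
with $V=1$ only at the two vertices. Evaluating (13) at a vertex shows that $\nu(-1/2)<1$. As $\nu$ is convex on $(-1,1)$ and $\nu(0)=1$, it follows that $\nu'(0)>0$.

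*Step 2. The domain.* Fix a smooth convex $\varphi$ that vanishes on $(-\infty,9]$ and grows superlinearly. Put
$$\Psi(y)=[y,y]+\varphi(|y|^2),\qquad \Omega_h=\{x:\Psi(hx)<h^4\}.$$
Then $\partial\Omega_h$ coincides with $H$ in the ball $|x|\le3/h$. Convexity gives $y\cdot\nabla\Psi\ge2\Psi+18\varphi'(|y|^2)$, so $\Omega_h$ is smooth and star-shaped.

The same inequality shows that $\nabla\Psi\ne0$ at zeros of $\Psi$ where $\varphi'>0$. Where $\varphi'=0$, the gradient vanishes only at the origin. Hence the surfaces $h\,\partial\Omega_h$ have bounded area and, away from the origin, are smooth uniformly in $h$.

By (F2) and (F3), $\int|K(x,y)|\,d\sigma_y\le Ch$ for $|x|\ge2/h$. For $|x|\le2/h$, the kernels on $\partial\Omega_h$ and on $H$ differ by total mass at most $Ce^{-1/(2h)}$.

*Step 3. Proof of part 1.* Let $|\mathcal T|$ be the operator with kernel $|K|$. We have $|R_\theta x-x|\ge2|[x,\theta]|$, and $|x|\ge h$ on the boundary. With (1) and Step 2, this gives
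$$|\mathcal T|1(x)\le1-c\min(|x|^2,1).$$
In particular, $\|\mathcal T\|<1$.

Let $U=V\mathbf 1_{\{|x|\le3/h\}}+h^{1/2}$. For $|x|\le2/h$,
$$|\mathcal T|U\le\nu(-1/2)V+h^{1/2}\big(1-c\min(|x|^2,1)\big)\le(1-c)U,$$
where for $|x|\le1$ we used $V\ge(h/2)^{1/2}$. For $|x|\ge2/h$, we have $|\mathcal T|U\le Ch\le U/2$. Since $h^{1/2}\le U\le2$,
$$\|\mathcal T^k\|\le\min\big(1,\,2h^{-1/2}(1-c)^k\big).$$
This bounds the spectral radius, and summing over $k$ bounds the inverse.

*Step 4. Approximate eigenfunctions.* Let $\chi$ be a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For real $|\xi|\le1$, put
$$f_\xi(x)=\operatorname{sgn}(x_d)V_{i\xi}(x)\chi(h|x|),\qquad W(x)=\min(|x|^{1/2},1).$$
Then
$$|\mathcal Tf_\xi-\nu(i\xi)f_\xi|\le CW,\qquad |\mathcal T|W\le CW.$$
For $|x|\ge1$, both bounds are trivial. For $|x|\le1$, they follow from (12), (13), Step 2 and the estimates
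$$1-\rho(|y-x|)\chi(h|y|)\le|y-x|^{1/2}+|y|^{1/2},\qquad \mathbb E|R_\theta x|^{1/2}\le C|x|^{1/2}.$$
By iteration,
$$|\mathcal T^kf_\xi-\nu(i\xi)^kf_\xi|\le C^kW.\tag{14}$$

Now take $x\in H$ with $h^{2/3}\le x_d\le h^{1/3}$. Then $W(x)\le Ch^{1/6}$, and $v=|x'|/x_d$ satisfies $0\le1-v\le h^{2/3}$. Moreover,
$$\big|(1-v\zeta_1)^{i\xi}-(1-\zeta_1)^{i\xi}\big|\le2\Big(\frac{1-v}{1-|\zeta_1|}\Big)^{1/4}.$$
Since $(1-|\zeta_1|)^{-1/4}$ is integrable on $S^{d-2}$, for these $x$ we obtain
$$f_\xi(x)=B(\xi)x_d^{i\xi}+O(h^{1/6}),\qquad B(\xi)=\operatorname{avg}_\zeta(1-\zeta_1)^{i\xi}.\tag{15}$$

*Step 5. Proof of part 2.* Since $B(0)=1$ and $\nu'(0)\ne0$, there is $\xi_*=\xi_*(d)\in(0,1]$ such that, on $[-\xi_*,\xi_*]$,
$$|B|\ge\tfrac12,\qquad |\nu(i\xi)-\nu(i\xi')|\ge c|\xi-\xi'|.$$
Let $M=\lfloor c_2\log(1/h)\rfloor$, with $c_2=c_2(d)$ small. For $|j|\le M$, put $\xi_j=j\xi_*/M$ and $z_j=\nu(i\xi_j)$. Define
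$$f=\sum_{|j|\le M}a_jf_{\xi_j},\qquad a_0=\frac34,\qquad a_j=\frac1{8M}\quad(j\ne0).$$
This function is real and smooth, and $\|f\|\le1$.

Let $p\in\Pi_M$ and $\epsilon=\|p(\mathcal T)f\|$. By (14) and (15),
$$\Big|\sum_ja_jB(\xi_j)p(z_j)e^{i\xi_jt}\Big|\le\epsilon+C^Mh^{1/6}|p|_1$$
on an interval of $t=\log x_d$ of length $\frac13\log(1/h)$. For small $c_2$, this interval contains a full period $2\pi M/\xi_*$. Taking Fourier coefficients gives
$$a_j|B(\xi_j)p(z_j)|\le\epsilon+C^Mh^{1/6}|p|_1.\tag{16}$$

The nodes $z_0,\dots,z_M$ lie in the closed unit disc and satisfy
$$\prod_{k\ne j}|z_j-z_k|\ge(c/M)^Mj!\,(M-j)!\ge C^{-M}.$$
Lagrange interpolation and (16) therefore give $|p|_1\le C^M(\epsilon+h^{1/6}|p|_1)$. Use the same $C$ here and in (16), and choose $c_2$ so that $C^{2M}h^{1/6}\le1/4$. Then $|p|_1\le2C^M\epsilon$. Since $p(z_0)=p(1)=1$, (16) with $j=0$ gives $3/4\le3\epsilon/2$. Thus $\mathcal E_M\ge1/2$, and the same holds at smaller depths. ∎

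### 3.5 The Poisson PDE

For $\lambda=0$ we have $\mathcal T1=-1$, so (H1) never holds and constant data are trivial. Non-expansiveness would force $K^0\le0$, and hence convexity. We therefore give up (H1) and (H2), and prove the convergence of the original network directly.

**Theorem 3.8.** Let $d\ge3$, $\lambda=0$ and $M\ge1$, and let $\delta>0$ be sufficiently small in terms of $d$. There is a smooth bounded domain $\Omega$, diffeomorphic to a ball and depending on $\delta$ and $M$, such that:

1. $\|\mathcal T\|\le5$ and $\|(I-\mathcal T)^{-1}\|\le C/\delta$;
2. for every $f$ and every depth $k$, the original network with $\kappa=1/2$ has error at most $C\delta^{-1}(1-\delta/2)^k\|f\|$;
3. some smooth $f$ with $\|f\|\le1$ has $\mathcal E_M(\Omega,f)\ge\frac1{400}e^{-\Lambda\delta M}$.

*Proof.* *Step 1. A pit of slowly varying angle.* Fix a smooth bounded convex domain $\Omega_*$ that equals $\{x_d<0\}$ in the ball $|x|<2$, and let $\mathcal T_*$ be its operator. Let $A$ be a smooth function, equal to $\pi/2$ outside $(-3,-1)$, that decreases to $A(-2)=\alpha_0$ and then increases. Put
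$$\alpha(t)=A(t/n),\qquad \ell(t)=\ell_{\alpha(t)}\in[2\delta,1].$$

Obtain $\Omega_n$ by moving each boundary point $y_{\pi/2}(t,\zeta)$ with $t<0$ to $y_{\alpha(t)}(t,\zeta)$. Only the shell $e^{-3n}<|x|<e^{-n}$ changes, and $\Omega_n$ is smooth and diffeomorphic to a ball. We identify the two boundaries through $(t,\zeta)$, and set $\ell=1$ outside the unit ball.

Write $\bar\beta(t)$ for the mean of $\beta$ over $\zeta$, and define
$$\mathcal P\beta(t,\zeta_0)=\int_{t+Z<0}\beta(t+Z,\zeta)\,d\pi_{\alpha(t)},\qquad \mathcal G\beta(t)=-\int_t^0\bar\beta(\tau)\ell'(\tau)\,d\tau.$$
Both vanish for $t\ge-n$, and we extend them by zero. They satisfy $|\mathcal P\beta|\le(1-\ell)\|\beta\|$ and $\|\mathcal G\|\le2$. We claim that
$$\|\mathcal T_n-\mathcal T_*-\mathcal P-\mathcal G\|\to0.\tag{17}$$

If one of $x,y$ lies outside the unit ball, the kernels of $\mathcal T_n$ and $\mathcal T_*$ differ only when the other lies within $e^{-n}$ of the origin. These pairs contribute $o(1)$.

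If both lie in the unit ball, the kernel of $\mathcal T_*$ vanishes. With $|x|=e^t$, $|y|=e^{t+Z}$, and $\alpha,\alpha'$ evaluated at $t+Z$, on $\partial\Omega_n$ we have
$$n_y\,d\sigma_y=|y|^{d-1}\sin^{d-2}\alpha\,\big(N_\alpha(\zeta)+\alpha'\,y/|y|\big)\,dZ\,d\zeta.$$
Fix $Z_0\ge1$, and consider the density of $K^0d\sigma$ in $(Z,\zeta)$.

- For $Z\le-Z_0$, it is $O(e^{-|Z|})$.
- For $Z\ge Z_0$, it is $-\ell'(t+Z)/\omega_{d-1}+O(e^{-Z})$, by (3).
- For $|Z|\le Z_0$, the surface rescaled by $e^{-t}$ is $o(1)$-close in $C^2$ to the cone of angle $\alpha(t)$, uniformly in $t$. Both densities are dominated by a multiple of the integrable function $(|Z|+|\zeta-\zeta_0|)^{2-d}$, so their difference is $o(1)$ in $L^1$.

The part of $\mathcal P$ with $|Z|\ge Z_0$ has norm $O(e^{-Z_0})$. The part of $\mathcal G$ with $0\le Z\le Z_0$ has norm $o(1)$. Letting $n\to\infty$ and then $Z_0\to\infty$ proves (17). Since $\|\mathcal T_*\|=1$, we get $\|\mathcal T_n\|\le5$ for large $n$.

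*Step 2. The resolvent.* Let $|1+z|\ge2-\delta$. The spectrum of $\mathcal T_*$ is a fixed compact subset of $[-1,1)$, so $\|(z-\mathcal T_*)^{-1}\|\le C$ for small $\delta$. Let $\beta$ be continuous with $\|\beta\|=1$, and put $\epsilon=\|(z-\mathcal T_n)\beta\|$. The error terms below are uniform in $z$ and $\beta$.

The function $(\mathcal P+\mathcal G)\beta$ is bounded and supported within $e^{-n}$ of the origin, so $\mathcal T_*$ maps it to $o(1)$. By (17), $\|(z-\mathcal T_*)\mathcal T_*\beta\|\le\epsilon+o(1)$. Hence $\|\mathcal T_*\beta\|\le C\epsilon+o(1)$, and
$$\|(z-\mathcal P-\mathcal G)\beta\|\le C\epsilon+o(1).$$

We have $|z|\ge1-\ell/2$, and so $|z-1+\ell|\ge\ell/2$. Put
$$Y=\frac{\mathcal G\beta}{z-1+\ell},\qquad F=\beta-Y.$$
The functions $Y$ and $\ell$ are bounded independently of $n$, and their $t$-derivatives are $o(1)$. Thus $\mathcal PY=(1-\ell)Y+o(1)$ and $\ell\,\mathcal PF=\mathcal P(\ell F)+o(1)$. It follows that
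$$|z\ell F-\mathcal P(\ell F)|\le C\ell\epsilon+o(1).$$
At a point where $|\ell F|$ attains its maximum $S$, this gives $(1-\ell/2)S\le(1-\ell)S+C\ell\epsilon+o(1)$. Hence $S\le C\epsilon+o(1)$.

Differentiation gives $Y'=\bar F\ell'/(z-1+\ell)$, and $Y=0$ for $t\ge-n$. So
$$\|Y\|\le2S\int\frac{|\ell'|}{\ell^2}\,dt\le\frac{2S}\delta,\qquad 1\le\|F\|+\|Y\|\le\frac{3S}\delta.$$
For large $n$, this forces $\epsilon\ge c\delta$. By the Fredholm alternative, $\|(z-\mathcal T_n)^{-1}\|\le C/\delta$ for all such $z$. Taking $z=1$ proves part 1. Integrating $((1+z)/2)^k(z-\mathcal T_n)^{-1}$ over $|1+z|=2-\delta$ proves part 2.

*Step 3. The lower bound.* Choose $\tau_j\in[-2,-1]$ with $A(\tau_j)=\alpha_j$. Let $f_n$ be a smooth function of $t$, compactly supported in $t<0$, such that $|f_n|\le1$ and
$$f_n(n\tau_j+v)=\cos(v^2/\sqrt n)\qquad(|v|\le n^{3/4},\ 0\le j\le J).$$
Suppose that $p_n\in\Pi_M$ satisfy $\|p_n(\mathcal T_n)f_n\|\le\epsilon_M$ for infinitely many $n$. As before, pass to a subsequence with $p_n/|p_n|_1\to p\ne0$.

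Fix $j$ and $\xi>0$. Choose $v_n=\xi\sqrt n/2+O(1)$ with $v_n^2/\sqrt n\in2\pi\mathbb Z$, and put $t_n=n\tau_j+v_n$. Then $f_n(t_n+v)\to\cos\xi v$ and $\alpha(t_n+v)\to\alpha_j$ for each $v$.

On bounded ranges of $v$, the functions $\mathcal T_*\beta$ and $\mathcal G\beta$ are constant up to $o(1)\|\beta\|$. By (17), induction and dominated convergence, along a further subsequence
$$\mathcal T_n^kf_n(t_n+v,\zeta)\to\operatorname{Re}\big(m_{\alpha_j}(i\xi)^ke^{i\xi v}\big)+\text{const}_k\qquad(0\le k\le M).$$
Adding a constant cannot reduce the sup-norm of a sinusoid. Therefore
$$|p(m_{\alpha_j}(i\xi))|\le\epsilon_M\,p(1).$$

By conjugation and continuity, this holds for all real $\xi$. The symmetry $m(s)=m(2-d-s)$ and the three lines theorem extend it to the strip $2-d\le\operatorname{Re}s\le0$. The first assertion of Proposition 3.2 then gives (10), and Lemma 3.3 gives $p=0$, a contradiction. So part 3 holds for all large $n$. ∎

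## 4 Numerical Implementation: Networks of Finite Width

An implemented PFNN replaces the integrals by quadrature on $N$ nodes. The lower bounds persist for large $N$, even if the coefficients are tuned to the grid.

Let $u_k$ be the double layer potential of $\mathcal T^kg$, and let $u_{k,N}$ be its discrete counterpart. The outputs of discrete Krylov-type networks of depth $M$ lie in the span of $u_{0,N},\dots,u_{M-1,N}$. Let $\mathcal E_{M,N}$ be the distance from $u$ to this span, in the sup-norm on $\Omega$.

**Proposition 4.1.** Fix $\Omega$, $f$ and $M$. If $u_{k,N}\to u_k$ pointwise in $\Omega$ for each $k<M$, then
$$\liminf_{N\to\infty}\mathcal E_{M,N}\ge\mathcal E_M(\Omega,f).$$

*Proof.* We may assume that $\mathcal E_M>0$. Then $u_0,\dots,u_{M-1}$ are linearly independent. Indeed, a linear relation gives $(I-\mathcal T)Q(\mathcal T)f=0$ for a nonzero polynomial $Q$ of degree less than $M$. Cancelling the invertible factors $I-\mathcal T$ and normalizing would give $\mathcal E_M=0$.

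Consider any sequence of discrete outputs with bounded errors. Their coefficients are bounded, since otherwise normalization and passage to a limit would produce a linear relation among the $u_k$. A subsequence therefore converges pointwise to an element of the span of the $u_k$. That element has error at least $\mathcal E_M$, and the sup-norm is lower semicontinuous under pointwise convergence. ∎

## 5 Conclusions and Discussion

For the Helmholtz PDE in dimension $d\ge4$, we have determined how far the depth of the PFNN can be reduced, in the worst case, by changing its iteration. Under contraction, the original network already has the optimal order $\delta^{-1}\log(1/\epsilon)$. Under metric subregularity, the order $\mu^2\log(1/\epsilon)$ can be improved to $\mu\log(1/\epsilon)$ and no further. For $d=3$, the same holds up to a subpolynomial factor, and the order $\mu$ is exact at fixed accuracy.

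These are worst-case statements in the sup-norm, and the hard domains have very small features. The gap in Theorem 3.7 is exponentially small in the depth, and the compactness arguments in Theorems 3.4 and 3.8 give no estimate of the smallest scale. The results do not exclude acceleration in the energy norm or on domains of controlled curvature. Nor do they cover preconditioned layers or pointwise nonlinear activations.

Two questions remain open. We do not know whether the factor $\exp(C\sqrt{\log(1/\delta)})$ for $d=3$ reflects a speed-up that is actually attainable. We also do not know whether square-root acceleration holds uniformly under (H1) in the plane, where the drift used here vanishes.
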